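# Monotone Monte Carlo estimation of exceedance probabilities without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonic reliability methods enclose a failure probability $p$ between two bounds, by inferring most outputs of a computer code from a few calls. This article asks what they compute when the code is not monotone. For the nested uniform design of Bousquet (2012), the answer is exact in every dimension and for every measurable, possibly noisy, code. The bounds merge at a random point $p_\infty$. Its mean is $p$, its variance is the probability $I$ that an ordered pair of independent inputs violates monotonicity, and all its moments are given by Pareto records. The Bernoulli likelihood of the monotone theory remains exactly valid, with $p_\infty$ in place of $p$. In dimension $d\ge2$, the minimax quadratic risk with $n$ calls is then shown to be of order $n^{-1}\max\{I^{2/(d+1)},n^{-2/(d-1)}\}$. It is attained by restarting the design, and also by an unbiased estimator that does not require knowledge of $I$.

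## 1. Introduction

A reliability study usually requires the probability
$$p=\mathbb P(g(X)\le 0)$$
that a computer model $g$, fed with a random input $X$, signals a failure. Crude Monte Carlo has variance $p(1-p)/n$ after $n$ calls, which is often too large when calls are expensive.

If $g$ is increasing, a failure at $x$ implies failure everywhere below $x$, and safety at $x$ implies safety everywhere above. The monotonic reliability methods (MRM) of de Rocquigny (2009) turn this into bounds $p_n^-\le p\le p_n^+$; see also Rajabalinejad et al. (2011). Bousquet (2012) draws each new point uniformly in the undecided region and estimates $p$ by maximum likelihood. Later developments include Bousquet, Klein & Moutoussamy (2018) and are reviewed in Bousquet (2024).

These works assume monotonicity. Yet a run never calls the code where it has inferred the answer, so it cannot contradict the assumption. With a wrong sign, numerical noise or a neglected input, the bounds still close in on some number. *How is that number related to $p$?*

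Two earlier results come close to this question.

- Tao (2018, 2025) analyses the same sampling rule on a finite labelled set, as a classification algorithm. Its expected number of errors is at most twice that of the best monotone classifier. This controls the sum of the two kinds of error, whereas the error on $p$ is their difference.
- In dimension one, the design coincides with the hook walk of Kerov (1993), a continuous version of that of Greene, Nijenhuis & Wilf (1984). Kerov identified the law of its limit as a Markov–Krein transform; see also Romik (2004). His analysis rests on interlacing sequences on the real line.

This article determines the law of the limit $p_\infty$ in every dimension. In particular,
$$\mathbb E[p_\infty]=p,\qquad \operatorname{Var}[p_\infty]=\mathbb P\big(X'\preceq X,\ g(X)\le 0<g(X')\big), \tag{1}$$
where $X'$ is an independent copy of $X$. The reason is that the labels assigned by the method form an exchangeable sequence, however wrong they may be.

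Section 2 describes the design. Section 3 gives the law of $p_\infty$ and its consequences for the existing estimators. Section 4 determines how much acceleration remains possible for a nearly monotone code. Three examples are solved in Section 5, and a discussion follows. Proofs are gathered in the Appendix.

## 2. Material

### 2.1. Working assumptions and definitions

Let $\mathbb U=[0,1]^d$, with the coordinatewise order $\preceq$. Write $[0,x]=\{y\in\mathbb U:y\preceq x\}$ and $[x,1]=\{y\in\mathbb U:y\succeq x\}$. Volume is denoted by $|\cdot|$. The positive constants $c_d,C_d$ depend only on $d$ and may change from line to line.

**Assumption 1.** The input $X$ is uniform on $\mathbb U$.

**Assumption 2.** A call at $x$ returns a *signature*, equal to $1$ (failure) with probability $q(x)$ and to $0$ otherwise, independently of the past. The function $q:\mathbb U\to[0,1]$ is measurable.

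A deterministic code has $q=\mathbf 1_{\{g\le0\}}$. A code with further inputs $W$, drawn afresh at each call, has $q(x)=\mathbb P(g(x,W)\le0)$. Put
$$\mu_1(dx)=q(x)\,dx,\qquad \mu_0(dx)=(1-q(x))\,dx,\qquad p=\mu_1(\mathbb U).$$

**Definition 1.** Let $a(x)=\mu_0([0,x])$ and $b(y)=\mu_1([y,1])$. The *violation probability* is
$$I=I(q)=\iint_{y\preceq x}q(x)(1-q(y))\,dx\,dy=\int a\,d\mu_1=\int b\,d\mu_0 .$$

It vanishes exactly when $q$ is almost everywhere the indicator of a lower set. Indeed, $\{b>0\}$ is a lower set. It carries $\mu_1$ by Lebesgue's differentiation theorem, and it is $\mu_0$-null when $I=0$.

### 2.2. The nested uniform design

Start from $\mathbb U_0^-=\mathbb U_0^+=\emptyset$ and $\mathbb U_0=\mathbb U$. Step $n\ge1$ is as follows.

1. Draw $x_n$ uniformly in $\mathbb U_{n-1}$ and obtain its signature $\xi_n$.
2. If $\xi_n=1$, add $[0,x_n]$ to $\mathbb U^-_{n-1}$. Otherwise add $[x_n,1]$ to $\mathbb U^+_{n-1}$. This gives $(\mathbb U_n^-,\mathbb U_n^+)$.
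3. Set $\mathbb U_n=\mathbb U\setminus(\mathbb U_n^-\cup\mathbb U_n^+)$, $\ p_n^-=|\mathbb U_n^-|$ and $p_n^+=1-|\mathbb U_n^+|$.

Let $\mathcal F_n$ be generated by the first $n$ steps, and let $u_n=|\mathbb U_n|=p_n^+-p_n^-$. The sets $\mathbb U_n^\pm$ are closed, disjoint and almost surely different from $\mathbb U$. Since $\mathbb U$ is connected, $u_n>0$. Cost is measured in calls, and volumes are taken to be computed exactly.

**Lemma 1.** *For every $q$, with $\kappa=1/((d+1)(2d)^d)$,*
$$\mathbb E[u_n-u_{n+1}\mid\mathcal F_n]\ge\kappa\,u_n^d. \tag{2}$$
*The bounds converge almost surely to a common limit $p_\infty$. If $d\ge2$ and $r\ge1$, then $\mathbb E[u_n^r]\le C_{d,r}(n+1)^{-r/(d-1)}$.*

### 2.3. Labelling a Monte Carlo stream

The design can be realized by rejection sampling, as in Rajabalinejad et al. (2011). Let $(X_i,\varepsilon_i)_{i\ge1}$ be independent *items*, with $X_i$ uniform on $\mathbb U$ and $\mathbb P(\varepsilon_i=1\mid X_i)=q(X_i)$.

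The current *state* is the pair $(L,H)$ of sets already declared failing and safe. Item $i$ receives the *label*
$$Y_i=\begin{cases}1&\text{if }X_i\in L,\\ 0&\text{if }X_i\in H,\\ \varepsilon_i&\text{otherwise.}\end{cases}$$
Then $[0,X_i]$ is added to $L$ if $Y_i=1$, and $[X_i,1]$ is added to $H$ if $Y_i=0$. Only the third case requires a call or changes the state. The items falling in that case form the sequence $(x_n,\xi_n)$.

**Definition 2.** The index $i$ is a *Pareto record* if there is no $j<i$ with $X_i\preceq X_j$. The set of records in $\{1,\dots,k\}$ is denoted by $\mathcal R_k$.

## 3. The limit of the bounds

### 3.1. Exact distribution

**Theorem 3.1.** *For every $d\ge1$ and every $q$, the labels $(Y_i)$ are, conditionally on $p_\infty$, independent Bernoulli variables with parameter $p_\infty$. The law of $p_\infty$ is determined by*
$$\mathbb E[p_\infty^k]=\mathbb E\Big[\prod_{i\in\mathcal R_k}q(X_i)\Big],\qquad k\ge1. \tag{3}$$
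*In particular, $\mathbb E[p_\infty]=p$ and $\operatorname{Var}[p_\infty]=I$.*

For a deterministic code, the $k$th moment is the probability that all Pareto records of a $k$-sample are failures. The design does not appear on the right of (3).

The bounds therefore always hold on average: $\mathbb E[p_n^-]\le p\le\mathbb E[p_n^+]$. On the other hand, as soon as $I>0$, each bound is eventually false with positive probability.

**Theorem 3.2.** *For every $q$ and every $k\ge1$,*
$$\mathbb P(\xi_k=1\mid\mathcal F_{k-1},p_\infty)=\frac{p_\infty-p_{k-1}^-}{p_{k-1}^+-p_{k-1}^-}. \tag{4}$$
*Consequently, $\mathbb E[p_\infty\mid\mathcal F_n]=p_n^-+\mu_1(\mathbb U_n)$.*

With $p$ in place of $p_\infty$, (4) is the identity on which Bousquet (2012) builds the likelihood
$$\mathcal L_n(\theta)=\prod_{k=1}^n\Big(\frac{\theta-p_{k-1}^-}{u_{k-1}}\Big)^{\xi_k}\Big(\frac{p_{k-1}^+-\theta}{u_{k-1}}\Big)^{1-\xi_k}.$$
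Loss of monotonicity thus leaves this model for the signatures intact, and makes its parameter random.

**Remark 1.** After a deterministic initialization, both theorems hold for the function $q$ reset to $1$ and $0$ on the two sets initially decided.

### 3.2. Consequences for the estimators

Bousquet (2012) considers two estimators. The first is the maximizer $\hat p_n$ of $\mathcal L_n$ on $[p_{n-1}^-,p_{n-1}^+]$. The second is a weighted average of the local estimators
$$p_k=p_{k-1}^-+u_{k-1}\xi_k .$$
Let $\bar p_n$ denote the plain average of the $p_k$ over $n/2<k\le n$.

**Proposition 3.1.** *For deterministic weights $w_k$ summing to one, $\sum_{k\le n}w_kp_k$ is unbiased for every $q$, and*
$$\operatorname{Var}\Big[\sum_{k=1}^nw_kp_k\Big]=I+\sum_{k=1}^nw_k^2\,\mathbb E\big[(p_\infty-p_{k-1}^-)(p_{k-1}^+-p_\infty)\big]. \tag{5}$$
*If $d\ge2$, then*
$$\operatorname{Var}[\bar p_n]\le I+C_d\,n^{-\frac{d+1}{d-1}},\qquad \mathbb E\big[(\hat p_n-p_\infty)^2\big]\le C_d\,n^{-\frac{d+1}{d-1}}. \tag{6}$$

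Hence the root mean square errors of $\bar p_n$ and $\hat p_n$ both equal $\sqrt I+O(n^{-1/2-1/(d-1)})$, uniformly over all codes.

### 3.3. Deviations

For safety purposes, one needs the chance that the upper bound ever falls well below $p$. Let $\delta$ be such that $a\le\delta$ $\mu_1$-almost everywhere and $b\le\delta$ $\mu_0$-almost everywhere. It bounds the probability mass that a single call can mislabel. Put
$$\psi(z)=\frac{e^z-1-z}{z^2}=\int_0^1(1-s)e^{sz}\,ds .$$

**Proposition 3.2.** *For all real $t$,*
$$It^2\,\psi(-\delta|t|)\ \le\ \log\mathbb E\big[e^{t(p_\infty-p)}\big]\ \le\ It^2\,\psi(\delta|t|). \tag{7}$$
*For $r>0$, each of the events $\{\exists n: p_n^+<p-r\}$ and $\{\exists n: p_n^->p+r\}$ has probability at most*
$$\exp\Big(-\frac{r^2}{2I+2\delta r/3}\Big).$$
*Along any sequence of codes with $I>0$ and $\delta^2/I\to0$, the variable $(p_\infty-p)/\sqrt I$ converges in law to $\mathcal N(0,1)$.*

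Uniform sampling matters here. Changing the law of a single point already destroys unbiasedness.

**Proposition 3.3.** *If $x_1$ has density $f$ and the later steps are unchanged, then*
$$\mathbb E[p_\infty]-p=\iint_{y\preceq x}(f(x)-f(y))\,q(x)(1-q(y))\,dx\,dy .$$
*This vanishes for every $q$ only if $f=1$ almost everywhere.*

## 4. Optimal estimation under approximate monotonicity

By (5), lengthening a run cannot bring the variance below $I$. Since each run is unbiased, independent runs can be averaged instead. This simple remedy has the optimal rate. For $d\ge2$, put
$$\rho_n(\iota)=\frac1n\max\Big\{\iota^{\frac2{d+1}},\ n^{-\frac2{d-1}}\Big\}.$$

**Theorem 4.1.** *For $d\ge2$, $n\ge1$ and $0\le\iota\le1$,*
$$c_d\,\rho_n(\iota)\ \le\ \inf_T\ \sup_{q:\,I(q)\le\iota}\mathbb E\big[(T-p)^2\big]\ \le\ C_d\,\rho_n(\iota),$$
*where $T$ ranges over all adaptive randomized procedures making at most $n$ calls. The lower bound already holds for deterministic codes. The upper bound is attained by averaging $\lfloor n/\ell\rfloor$ independent copies of $\bar p_\ell$, with*
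$$\ell=\big\lfloor\min\{n,\ \iota^{-(d-1)/(d+1)}\}\big\rfloor .$$

The monotone rate thus survives exactly as long as $\iota=O(n^{-(d+1)/(d-1)})$. The worst-case gain over crude Monte Carlo is unbounded whenever $\iota\to0$ and $n\to\infty$.

At $\iota=0$, the rate is the one known for monotone integrands of $d-1$ variables (Papageorgiou, 1993). The lower bound uses the averaging method of Bakhvalov (1959).

In practice $I$ is unknown. One run can then be used to define strata, in which the inferred labels are corrected using a pilot sample and the allocation rule of Neyman (1934). For $n\ge10$, let $N=2^J$ be the largest power of two with $5N\le n$, and let $m=\lfloor N/J\rfloor$.

**Stratified correction algorithm**

1. Run $N$ steps of the design and set $\chi=\mathbf 1_{\mathbb U_N^-}$. For $0\le j<J$, let $S_j$ be the union of the sets $\mathbb U_{k-1}\setminus\mathbb U_k$ over those $k\le N$ with $2^{-j-1}<u_{k-1}\le2^{-j}$. Let $S_J$ be the rest of $\mathbb U$. Strata of volume zero are ignored.
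2. For $j<J$, make $m$ uniform calls in $S_j$. Let $D_j$ count the signatures that differ from $\chi$, and put $s_j=|S_j|\sqrt{D_j/m}$.
3. For $j<J$, make $n_j=m+\lfloor Ns_j/\sum_{i<J}s_i\rfloor$ new uniform calls in $S_j$, with $0/0=0$. Make $n_J=N$ uniform calls in $S_J$. Let $A_j$ be the average of the signature minus $\chi$ over these $n_j$ calls.
4. Return $p_n^*=p_N^-+\sum_{j\le J}|S_j|A_j$.

**Theorem 4.2.** *Let $d\ge2$ and $n\ge10$. The estimator $p_n^*$ uses at most $n$ calls. For every $q$, it is unbiased and $\operatorname{Var}[p_n^*]\le C_d\,\rho_n(I(q))$.*

Adaptation to the unknown $I$ therefore costs only a constant factor.

## 5. Toy examples

### 5.1. Dimension one

The record values increase, and a record at $x$ is followed by $j$ non-records with weight $x^j$. Summing (3) over $k$ gives, for $|z|<1$,
$$\mathbb E\Big[\frac1{1-zp_\infty}\Big]=\sum_{r\ge0}\int_{x_1<\dots<x_r}\prod_{i=1}^r\frac{zq(x_i)\,dx_i}{1-zx_i}=\exp\int_0^1\frac{zq(x)}{1-zx}\,dx .$$
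This is Kerov's formula for the diagram of slope $1-2q$. Theorem 3.1 is thus a multivariate extension of his theorem.

For $q\equiv\theta\in(0,1)$, the right side is $(1-z)^{-\theta}$, so $p_\infty$ has the $\mathrm{Beta}(\theta,1-\theta)$ law.

### 5.2. A wrong sign

Let $d=2$ and $g(x)=1-\theta-x^{(1)}$, wrongly treated as increasing. In formula (9) of the Appendix, failing items arrive at rate $\theta$, and $\mu_0(B_s)$ is $1-\theta$ times their largest second coordinate. The formula is then the same as for $d=1$ and $q\equiv\theta$.

Hence $p_\infty$ is again $\mathrm{Beta}(\theta,1-\theta)$. When $p=1/2$, the bounds for this deterministic linear code converge to an arcsine variable.

### 5.3. A neglected input

Let $d\ge2$, $0<s<1$ and
$$g(x,W)=x^{(1)}+\dots+x^{(d)}-s+hW,$$
where $W$ is non-constant, $|W|\le1$ and $0<h<\min(s,1-s)$. Let $W'$ be an independent copy of $W$. Integrating over the coordinate sums $\alpha$ of $y$ and $\beta$ of $x$ gives
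$$I=\mathbb E\iint_{s-hW'<\alpha<\beta<s-hW}\frac{\alpha^{d-1}(\beta-\alpha)^{d-1}}{(d-1)!^2}\,d\alpha\,d\beta\ \underset{h\to0}{\sim}\ \frac{s^{d-1}\,\mathbb E[(W'-W)_+^{d+1}]}{(d-1)!\,(d+1)!}\,h^{d+1}.$$

One may take $\delta=(2h)^d/d!$, so $\delta^2/I\to0$. The outcome is uncertain on a band whose volume is of order $h$. Nevertheless $p_\infty-p$ is centred, asymptotically Gaussian, and only of order $h^{(d+1)/2}$.

## 6. Discussion

The nested uniform design was introduced as a baseline for monotone codes. The results above show that monotonicity is needed for its bounds to hold on every run, but not for them to hold on average.

**Partial monotonicity.** Bousquet (2012) asks for methods suited to codes that are monotone only in their most influential inputs. Assumption 2 allows the design to be run on these $d$ inputs, the others being drawn at random. The guarantees of Section 4 then depend on $d$ and $I$ alone.

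**Error assessment.** Inference based on $\mathcal L_n$ targets $p_\infty$, so it omits the term $I$ in (5). By contrast, the sample variance of independent copies of $\bar p_n$ is an unbiased estimate of the full mean square error of $\bar p_n$.

**Other ordered spaces.** The exchangeability proof uses only the partial order. Take a finite bipartite graph with sides $A$ and $B$. Place each vertex of $B$ below its neighbours, and let $q=\mathbf 1_A$. The design terminates, and the called vertices form the random greedy maximal independent set $S$. Formula (1) then says that $\#(S\cap A)-\#(S\cap B)$ has mean $\#A-\#B$ and variance equal to the number of edges. A related symmetry between random pivots underlies the analysis of QuickSort with inconsistent comparisons by Ailon & Mohri (2008).

**Rare events and high dimension.** Theorems 3.1 and 3.2 are exact for all $p$ and $d$. Section 4 concerns absolute error in fixed dimension. The sharp dependence of that risk on $p$ and $d$ is not determined here.

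## Appendix A. Proofs

### Proof of Lemma 1

The set $\mathbb U_n$ is order-convex: if it contains $x\preceq y$, it contains every point between them. Write $x=z+s\mathbf 1$, where $\mathbf 1=(1,\dots,1)$ and $z$ lies on one of the $d$ faces through the origin. Volume is $dz\,ds$, and $dz$ has total mass $d$.

Each diagonal line meets $\mathbb U_n$ in an interval, of parameter length $\lambda(z)$, and $\int\lambda\,dz=u_n$. Suppose $x$ is at parameter distance more than $\eta$ from both ends of its interval. By order-convexity, $\mathbb U_n$ contains a cube of side $\eta$ just below $x$ and another just above. A call at $x$ removes one of them, whatever its signature. Hence, by Jensen's inequality,
$$\mathbb E[u_n-u_{n+1}\mid\mathcal F_n]\ge\frac1{u_n}\int\frac{\lambda(z)^{d+1}}{2^d(d+1)}\,dz\ge\kappa u_n^d .$$

Summing gives $\sum_n\mathbb E[u_n^d]<\infty$, so $u_n\to0$ almost surely. This holds from any initial state.

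Let $d\ge2$, $m_n=\mathbb E[u_n^r]$ and $\alpha=(d-1)/r$. Since $u_n^r-u_{n+1}^r\ge u_n^{r-1}(u_n-u_{n+1})$, inequality (2) and Jensen's inequality give $m_{n+1}\le m_n(1-\kappa m_n^\alpha)$. Thus $m_{n+1}^{-\alpha}\ge m_n^{-\alpha}+\alpha\kappa$, and $m_n\le(1+\alpha\kappa n)^{-1/\alpha}$. ∎

### Proof of Theorem 3.1

Steps 1 to 3 hold from any initial state.

**1. Two consecutive items.** Fix a state and two items, located at $x$ and $x'$. Let $\lambda$ and $\lambda'$ be the labels they would receive if each were presented alone to this state. Say that they *conflict* if
$$(\lambda,\lambda')=(1,0)\text{ and }x'\preceq x,\qquad\text{or}\qquad(\lambda,\lambda')=(0,1)\text{ and }x\preceq x'.$$
This relation is symmetric in the two items.

If they conflict, the item processed second lies in the orthant added by the first. The two labels actually assigned are then equal.

If they do not conflict, processing either one leaves the label of the other unchanged. For instance, if $\lambda=1$, processing the item at $x$ only imposes the label $1$ on $[0,x]$. If $x'$ lies there, absence of conflict means that $\lambda'=1$ already. The other cases are symmetric. Both orders therefore assign the same label to each item, add the same two orthants, and end in the same state.

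**2. Exchangeability.** Fix $i$. Define a map $T_i$ on streams as follows. If items $i$ and $i+1$ do not conflict in the state reached after $i-1$ items, transpose them. Otherwise do nothing.

The transposition preserves the law of the stream and the event of no conflict. So $T_i$ preserves the law of the stream.

By Step 1, in both cases the label sequence of the transformed stream is
$$(Y_1,\dots,Y_{i-1},Y_{i+1},Y_i,Y_{i+2},\dots).$$
Adjacent transpositions generate all finite permutations, so $(Y_i)$ is exchangeable.

**3. The mixing variable.** The conditional mean of $Y_{i+1}$ given the first $i$ items lies between the current bounds. There are almost surely infinitely many calls, so by Lemma 1 this conditional mean tends to $p_\infty$. The strong law for bounded martingale differences gives $k^{-1}\sum_{i\le k}Y_i\to p_\infty$.

By de Finetti's theorem, an exchangeable binary sequence is, given its limiting frequency, i.i.d. Bernoulli with that parameter. This proves the first assertion.

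**4. Moments.** It follows that $\mathbb E[p_\infty^k]=\mathbb P(Y_1=\dots=Y_k=1)$. If the labels before $i$ all equal $1$, then $H=\emptyset$ and $L=\bigcup_{j<i}[0,X_j]$. In that case $Y_i=\varepsilon_i$ if $i$ is a record, and $Y_i=1$ otherwise. Hence
$$\{Y_1=\dots=Y_k=1\}=\{\varepsilon_i=1\text{ for all }i\in\mathcal R_k\},$$
which gives (3). For $k=1$ the value is $p$. For $k=2$ it is
$$\mathbb E[q(X_1)q(X_2)]+\mathbb E\big[q(X_1)(1-q(X_2))\mathbf 1_{\{X_2\preceq X_1\}}\big]=p^2+I. \qquad ∎$$

### Proof of Theorem 3.2

Start from a state $(L,H)$ with undecided volume $u>0$, and let $\varphi$ be bounded and measurable. By Steps 1 to 3 above,
$$\mathbb E[Y_1\varphi(p_\infty)]=\mathbb E[p_\infty\varphi(p_\infty)].$$

Decompose the left side according to the position of $X_1$. If $X_1\in L$, then $Y_1=1$ and the state is unchanged. If $X_1\in H$, then $Y_1=0$. Otherwise the item is the first call. Therefore
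$$|L|\,\mathbb E[\varphi(p_\infty)]+u\,\mathbb E[\xi_1\varphi(p_\infty)]=\mathbb E[p_\infty\varphi(p_\infty)].$$

The states form a Markov chain. Applying this identity at step $k-1$ gives $\mathbb E[(p_k-p_\infty)\varphi(p_\infty)\mid\mathcal F_{k-1}]=0$ for every $\varphi$, which is (4). Taking $\varphi=1$ gives
$$\mathbb E[p_\infty\mid\mathcal F_{k-1}]=\mathbb E[p_k\mid\mathcal F_{k-1}]=p_{k-1}^-+\mu_1(\mathbb U_{k-1}). \qquad ∎$$

### Proof of Proposition 3.1

Let $\mathcal H_k=\mathcal F_k\vee\sigma(p_\infty)$. By (4), the variables $p_k-p_\infty$ are $(\mathcal H_k)$-martingale differences, with conditional variances
$$(p_\infty-p_{k-1}^-)(p_{k-1}^+-p_\infty)\le u_{k-1}^2/4 .$$
They are orthogonal to $p_\infty-p$, which is $\mathcal H_0$-measurable and has mean $0$ and variance $I$. This proves unbiasedness and (5). Lemma 1 then gives the first bound in (6).

For the second, fix $r>0$. Let $\gamma_k$ be the right side of (4), and let $\gamma_k'=\gamma_k+r/u_{k-1}$. With $f(\gamma,\xi)=\gamma^\xi(1-\gamma)^{1-\xi}$, set
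$$R_k=\sqrt{\frac{f(\gamma_k',\xi_k)}{f(\gamma_k,\xi_k)}}\ \exp\Big(\frac{r^2}{2u_{k-1}^2}\Big)\quad\text{if }\gamma_k'\le1,\qquad R_k=0\quad\text{otherwise}.$$
By (4), the denominator is almost surely positive. Writing $\gamma$ and $\gamma'$ as squared sines shows that
$$\sqrt{\gamma\gamma'}+\sqrt{(1-\gamma)(1-\gamma')}\le\sqrt{1-(\gamma-\gamma')^2}\le e^{-(\gamma-\gamma')^2/2}.$$
Hence $\mathbb E[R_k\mid\mathcal H_{k-1}]\le1$, and $\mathbb E[\prod_{k\le n}R_k]\le1$.

On $\{\hat p_n\ge p_\infty+r\}$, all the $\gamma'_k$ with $k\le n$ are at most $1$, and log-concavity gives $\mathcal L_n(p_\infty+r)\ge\mathcal L_n(p_\infty)$. With $v=u_{\lfloor n/2\rfloor}$, it follows that $\prod_{k\le n}R_k\ge\exp(nr^2/(4v^2))$ on this event. The lower deviation is symmetric, so for every $\beta>0$,
$$\mathbb P(|\hat p_n-p_\infty|\ge r)\le2e^{-nr^2/(4\beta^2)}+\mathbb P(v>\beta).$$

Take $r=s\,n^{-1/2-1/(d-1)}$ and $\beta=\sqrt s\,n^{-1/(d-1)}$. By the sixth moment bound of Lemma 1, the right side is at most $2e^{-s/4}+C_ds^{-3}$. This is integrable against $s\,ds$ on $[1,\infty)$, which completes the proof. ∎

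### Proof of Proposition 3.2

Let the items arrive at the times $\tau_1<\tau_2<\dots$ of an independent Poisson process of rate one. For $t\ge0$, Theorem 3.1 shows that $\mathbb E[e^{-t(1-p_\infty)}]$ is the probability that all labels assigned by time $t$ equal $1$.

Put
$$B_s=\bigcup_{j:\ \tau_j<s,\ \varepsilon_j=1}[0,X_j].$$
As long as all labels equal $1$, the state just before time $s$ is $(B_s,\emptyset)$. So the event above occurs exactly when each item with $\varepsilon_i=0$ and $\tau_i\le t$ lies in $B_{\tau_i}$.

The items with $\varepsilon_i=0$ form a Poisson process of intensity $\mu_0(dy)\,ds$, independent of $(B_s)$. Therefore
$$\mathbb E\big[e^{-t(1-p_\infty)}\big]=\mathbb E\exp\Big(-\int_0^t\mu_0(\mathbb U\setminus B_s)\,ds\Big). \tag{8}$$
Since $\mu_0(\mathbb U)=1-p$, this reads
$$\mathbb E\big[e^{t(p_\infty-p)}\big]=\mathbb E\exp\int_0^t\mu_0(B_s)\,ds. \tag{9}$$

We have $\mathbb P(y\in B_s)=1-e^{-sb(y)}$. By Jensen's inequality, the logarithm of (9) is at least
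$$\int\!\!\int_0^t(1-e^{-sb})\,ds\,d\mu_0=t^2\int b\,\psi(-tb)\,d\mu_0 .$$

On the other hand, the exponent on the right of (9) is at most $\sum_{j:\,\varepsilon_j=1}(t-\tau_j)_+\,a(X_j)$. By the exponential formula for Poisson processes, the logarithm of (9) is at most
$$\int\!\!\int_0^t(e^{sa}-1)\,ds\,d\mu_1=t^2\int a\,\psi(ta)\,d\mu_1 .$$

As $\psi$ is increasing, (7) follows for $t\ge0$. Replacing $q(x)$ by $1-q(\mathbf 1-x)$ preserves $I$ and $\delta$, and turns $p_\infty-p$ into its opposite in law. This gives the case $t<0$.

The two events in the statement are $\{p_\infty<p-r\}$ and $\{p_\infty>p+r\}$. They are null if $I=0$. Otherwise use $\psi(z)\le1/(2-2z/3)$ for $0\le z<3$, and apply Chernoff's bound with $|t|=r/(I+\delta r/3)$.

Finally, take $t=s/\sqrt I$ in (7). When $\delta^2/I\to0$, both bounds tend to $s^2/2$, which proves the normal limit. ∎

### Proof of Proposition 3.3

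By Theorem 3.2, $\mathbb E[p_\infty\mid\mathcal F_1]-p$ equals $a(x_1)$ if $\xi_1=1$, and $-b(x_1)$ otherwise. Its mean is $\int fa\,d\mu_1-\int fb\,d\mu_0$, which is the stated formula.

Suppose this vanishes for every $q$. Replacing $q$ by $sq$, $0\le s\le1$, shows that the part quadratic in $q$ vanishes. By polarization, the symmetric kernel
$$(f(x)-f(y))\big(\mathbf 1_{\{y\preceq x\}}-\mathbf 1_{\{x\preceq y\}}\big)$$
has integral zero on every product set, so it vanishes almost everywhere. Thus, for almost every $x$, the function $f$ is almost everywhere constant on $[0,x]$. Letting $x\to\mathbf 1$ gives $f=1$. ∎

### Proof of Theorem 4.1

**Upper bound.** The choice of $\ell$ gives $\iota\le\ell^{-(d+1)/(d-1)}$. By (6), $\operatorname{Var}[\bar p_\ell]\le C_d\ell^{-(d+1)/(d-1)}$. The copies are unbiased and there are at least $n/(2\ell)$ of them. Their average therefore has risk at most
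$$C_d\,n^{-1}\ell^{-2/(d-1)}\le C_d\,\rho_n(\iota).$$

**Lower bound.** Set
$$M=\big\lceil\min\{\iota^{-1/(d+1)},\ (2dn)^{1/(d-1)}\}\big\rceil .$$
Divide $\mathbb U$ into $M^d$ equal cubic cells, indexed by $\{0,\dots,M-1\}^d$. Call the sum of the indices the *level* of a cell. There are at most $dM$ levels, so some level $s$ contains $K$ cells with $M^{d-1}/d\le K\le M^{d-1}$.

Put $q=1$ below level $s$ and $q=0$ above it. Split each cell of level $s$ into $\lceil2n/K\rceil$ pieces of equal volume, and let $q$ be an independent fair bit on each piece.

If $y\preceq x$, $q(x)=1$ and $q(y)=0$, then $x$ and $y$ lie in the same cell of level $s$. Thus $I\le KM^{-2d}\le M^{-d-1}$. If the minimum defining $M$ is its first term, this gives $I\le\iota$. Otherwise $K\ge2n$, the cells are not split, and $I=0$. Every code constructed is therefore admissible.

The number $Q$ of pieces satisfies $2n\le Q\le2n+K\le C_dn$. Given the observations and the internal randomness of any procedure, at least $Q/2$ pieces are unvisited, and their bits remain independent and fair. The average risk is at least the mean conditional variance of $p$, hence at least
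$$\frac Q2\cdot\frac14\Big(\frac{KM^{-d}}Q\Big)^2\ge\frac1{8d^2M^2Q}\ge c_d\,\rho_n(\iota). \qquad ∎$$

### Proof of Theorem 4.2

The number of calls is at most $3N+2Jm\le5N\le n$. Put
$$\pi_j=\frac1{|S_j|}\int_{S_j}|q-\chi|,\qquad \sigma_j^2=|S_j|^2\pi_j,$$
with $\sigma_j=0$ for ignored strata. Given stages 1 and 2 of the algorithm, $p_n^*$ has mean $p_N^-+\int(q-\chi)=p$ and variance at most $\sum_j\sigma_j^2/n_j$. So it is unbiased, and
$$\operatorname{Var}[p_n^*]\le\mathbb E\Big[\sum_{j\le J}\sigma_j^2/n_j\Big].$$

Since $|S_J|\le\max(1/N,u_N)$, Lemma 1 bounds the term $j=J$ by $C_dN^{-1-2/(d-1)}$. From now on $j<J$.

**1. Errors within a stratum.** Let $e_k=\int_{\mathbb U_{k-1}\setminus\mathbb U_k}|q-\chi|$. It is at most $a(x_k)$ if $\xi_k=1$, and at most $b(x_k)$ otherwise. Therefore
$$\mathbb E[u_{k-1}e_k\mid\mathcal F_{k-1}]\le\int a\,d\mu_1+\int b\,d\mu_0=2I .$$

Let $\mathcal K_j$ be the set of steps that contribute to $S_j$. The event $\{k\in\mathcal K_j\}$ belongs to $\mathcal F_{k-1}$, and $|S_j|\le2^{-j}$. By (2),
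$$\kappa\,2^{-(j+1)d}\,\mathbb E[\#\mathcal K_j]\le\mathbb E|S_j|\le2^{-j}.$$
Moreover $\sigma_j^2\le2\sum_{k\in\mathcal K_j}u_{k-1}e_k$. Combining these facts,
$$\mathbb E[\sigma_j^2]\le\min\big\{C_dI\,2^{j(d-1)},\ 4^{-j}\big\}. \tag{10}$$

Summing geometric series on both sides of the crossing point gives, for $A,B\ge0$ and $\nu\in\{1/2,1\}$,
$$\sum_{j\ge0}\min\big\{A2^{j(d-1)},B4^{-j}\big\}^\nu\le C_d\Big(A^{\frac2{d+1}}B^{\frac{d-1}{d+1}}\Big)^\nu. \tag{11}$$

**2. Strata where the pilot finds an error.** Let $\mathbb E'$ denote expectation given stage 1. Under it, the $D_j$ are independent binomial variables with parameters $(m,\pi_j)$. Thus $\mathbb E'[s_j]\le\sigma_j$. When $\sigma_j>0$,
$$\mathbb E'\big[s_j^{-2}\mathbf 1_{\{D_j\ge1\}}\big]\le\frac{2m}{|S_j|^2}\,\mathbb E'\Big[\frac1{D_j+1}\Big]\le\frac2{\sigma_j^2}.$$

Since $n_j\ge Ns_j/\sum_is_i$, independence and the Cauchy–Schwarz inequality yield
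$$\sum_j\mathbb E'\Big[\frac{\sigma_j^2}{n_j}\mathbf 1_{\{D_j\ge1\}}\Big]\le\frac1N\sum_j\Big(\sigma_j^2+\sqrt2\,\sigma_j\sum_{i\ne j}\sigma_i\Big)\le\frac{\sqrt2}N\Big(\sum_j\sigma_j\Big)^2 .$$
By Minkowski's inequality, (10), and (11) with $\nu=1/2$, the expectation of the right side is at most $C_dI^{2/(d+1)}/N$.

**3. The remaining strata.** Here $n_j=m$, and
$$\mathbb E'\Big[\frac{\sigma_j^2}{n_j}\mathbf 1_{\{D_j=0\}}\Big]\le\frac{\sigma_j^2e^{-m\pi_j}}m\le\frac1m\min\Big\{\sigma_j^2,\ \frac{4^{-j}}m\Big\}.$$
By (10), and (11) with $\nu=1$, the expected sum over $j$ is at most
$$C_d\,I^{2/(d+1)}\,m^{-1-\frac{d-1}{d+1}}\le C_d\,I^{2/(d+1)}\,m^{-4/3}\le C_d\,I^{2/(d+1)}/N .$$
The last step uses $m\ge N/(2\log_2N)$.

Since $N>n/10$, the three contributions add up to at most $C_d\,\rho_n(I)$. ∎
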